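\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{questions}{Questions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unif}{\rightrightarrows}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Pers}{Pers}

\begin{document}
\title[Persistence Curves of Rough Textures]{Persistence Curves of Rough Textures: A L\'evy Downcrossing Theorem in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Persistence curves turn the persistence diagram of an image into a function of the gray level, and they are used to classify textures. We determine what these functions measure when the texture is rough, as a fractional Brownian field is. There are three results. First, consider a Gaussian texture of Hurst index $H$ on the $n$-cube and any homological degree $k<n$. The number of bars containing $[t,t+\varepsilon]$, multiplied by $\varepsilon^{n/H-1}$, converges almost surely and uniformly in $t$ to a positive constant times the local time, that is, the gray-level histogram. This extends L\'evy's downcrossing theorem to all $n\ge1$ and all $H\in(0,1)$. Second, for $n\geq 2$, the Betti, lifespan and life entropy curves of the sampled image, scaled to unit area, all converge to this same histogram as the resolution grows. For the weight $(d-b)^p$ the behavior changes at $p=n/H-1$. Third, we prove the number--area rule that Mandelbrot proposed for the islands of a fractional Brownian relief.
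\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Topological data analysis describes a grayscale image by following the homology of its sublevel sets as the threshold rises. The outcome is a persistence diagram. Before a diagram is passed to a statistical method it is usually converted into a function, such as a persistence landscape \cite{Bub} or an entropy summary \cite{AGS}. Chung and Lawson \cite{CL} placed many such functions in one framework, that of \textit{persistence curves} (PCs). At each gray level $t$, a PC summarizes the bars that are alive at $t$. They proved stability bounds, classified textures with these curves, and recommended the normalized lifespan curve.

Stability does not tell us which property of a texture a curve measures. For Gaussian fields this has been explored numerically \cite{Park,TopoFisher}. Laws of large numbers on growing domains are known for components and Betti numbers of smooth fields \cite{NS16,Wig} and for diagrams of point processes \cite{HST}. The classical models of natural texture and terrain, however, are fractional Brownian fields \cite{Man,Pen}. These are nowhere differentiable, and their diagrams are infinite even on a bounded domain.

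For rough functions of one variable a good deal is known. The number of bars containing $[t,t+\varepsilon]$ is then, up to one, the number of downcrossings of that interval. L\'evy's downcrossing theorem \cite{IM} states that for Brownian motion $2\varepsilon$ times this number tends to the local time at $t$. Chacon, Le Jan, Perkins and Taylor \cite{CLPT} showed that this holds almost surely at all levels at once. Das, {\L}ochowski, Matsuda and Perkowski \cite{DLMP} proved the analogue for fractional Brownian motion with $H<1/2$, using stochastic sewing. Theirs is the closest earlier result. Short bars of one-parameter processes are also counted in \cite{Pic,Per2}. In several variables, H\"older regularity bounds the number of bars from above \cite{CEHM,Per1}, but we know of no counterpart to L\'evy's theorem.

Our main result is such a counterpart. Let $f$ be a rough Gaussian texture on $[0,1]^n$ with Hurst index $H\in(0,1)$, and let $L$ be the density of its gray values. In every degree $0\le k\le n-1$ there is a constant $c_k\in(0,\infty)$ such that, almost surely,
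\[
\lim_{\varepsilon\to0}\ \sup_{t\in\R}\Big|\,\varepsilon^{n/H-1}\,\#\{\text{bars of degree $k$ containing }[t,t+\varepsilon]\}-c_kL(t)\Big|=0 .
\]
To our knowledge this is new for every $n\geq2$, and also for $n=1$ and $H>1/2$. The theorem and its proof have the following consequences.
\begin{itemize}
\item In dimension $n\ge2$, the Betti, lifespan and life entropy curves of a finely sampled texture all have the shape of its histogram. This holds in every degree.
\item The weight $(d-b)^p$ gives the histogram for $p\le n/H-1$. For larger $p$, individual bars survive in the limit.
\item A single diagram determines the volume of every sublevel set, although diagrams are invariant under all homeomorphisms of the domain.
\item The number of islands of volume greater than $a$ grows like $a^{-(1-H/n)}$ times the local time. The exponent is the one Mandelbrot derived heuristically in 1975 \cite{Man}.
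\end{itemize}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:model} defines the textures. Section~\ref{sec:level} contains the probabilistic step, a law of large numbers along all level sets simultaneously. Section~\ref{sec:box} contains the topological step and the main result, Theorem~\ref{thm:main}, followed by its version for digital images. In Section~\ref{sec:curves} we compute the limits of specific curves. Section~\ref{sec:app} treats islands and discusses the scope of the results, and Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

Let $Q=[0,1]^n$. We fix a degree $0\le k\le n-1$ and a coefficient field for singular homology. For $f:Q\to\R$ and $s\le t$, the \textbf{persistent Betti number} is
\[
\beta(f;s,t)=\rk\big(H_k(\{f\le s\})\to H_k(\{f\le t\})\big).
\]
It can only decrease when $[s,t]$ is enlarged. If $f$ is continuous, it is finite for $s<t$, and $f$ has a \textbf{persistence diagram} $D(f)$ \cite{CSGO}. This is a multi-set of points $(b,d)$ with $b<d$, also called bars, and for $0<2\delta<t-s$ it satisfies
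\begin{equation}\label{eq:FLPH}
\beta(f;s-\delta,t+\delta)\le\#[(b,d)\in D(f)\mid b\le s,\ d>t]\le\beta(f;s+\delta,t-\delta).
\end{equation}

Let $G_m=\{0,\frac1m,\dots,\frac{m-1}m\}^n$. The \textbf{digital image} $f_m$ assigns the value $f(x)$ to the closed pixel $x+Q/m$ for each $x\in G_m$. A point that lies in several pixels receives the smallest of their values. For $f_m$, the count in \eqref{eq:FLPH} equals $\beta(f_m;s,t)$ for all $s\le t$. From now on we replace the single infinite death value by the maximum of the function. This changes each count by at most one.

If $\|f-f'\|_\infty\le\delta$, then $\beta(f';s-\delta,t+\delta)\le\beta(f;s,t)$, and the two diagrams are within bottleneck distance $\delta$ \cite{CSGO}.

The part of a diagram $D$ in the \textbf{fundamental box} at $t$ is $D_t=[(b,d)\in D\mid b\le t<d]$. Following \cite{CL}, a weight $\psi$ and a statistic $T$ define the \textbf{persistence curve}
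\[
P(D,\psi,T)(t)=T\big([\psi(b,d,t)\mid(b,d)\in D_t]\big).
\]
Taking $T=\Sigma$ and $\psi=1$, $d-b$ or $(b+d)/2$ gives the Betti curve $\boldsymbol\beta$, the lifespan curve $\mathbf l$ and the midlife curve $\mathbf{ml}$.

The \textbf{local time}, or \textbf{histogram}, of $f$ is a function $L$ such that $|\{x\in Q: f(x)\in I\}|=\int_IL$ for every interval $I$; see \cite{GH}. In particular $\int L=1$.

\section{The Rough Texture Model}\label{sec:model}

\begin{definition}\label{def:texture}
Let $H\in(0,1)$, and let $A$ be a positive, even, continuous function on the unit sphere of $\R^n$. Let $F\geq 0$ be an even function with $\int\min(1,|\xi|^2)F(\xi)\,d\xi<\infty$ and
\[
|\xi|^{n+2H}F(\xi)-A(\xi/|\xi|)\to0\qquad\text{as }|\xi|\to\infty .
\]
Let $X$ be the continuous version of the real Gaussian field
\[
X(x)=\int\big(e^{i\xi\cdot x}-\one_{|\xi|\le1}\big)\sqrt{F(\xi)}\;\mathcal W(d\xi),
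\]
where $\mathcal W$ is a Hermitian complex white noise. Let $g:\R^n\to\R$ be deterministic, with $|g(x)-g(y)|=o(|x-y|^H)$ as $|x-y|\to0$, uniformly on bounded sets. We call $f=g+X$ a \textbf{rough texture}. Its diagrams and its histogram always refer to $f|_Q$.
\end{definition}

All our statements are uniform in $t$, so adding a random constant to $f$ does not affect them. The definition therefore covers stationary fields as well as fields pinned at the origin.

\begin{example}
The choice $F=a|\xi|^{-n-2H}$ gives the fractional Brownian field. A nonconstant $A$ gives anisotropic versions of it \cite{BE}. The choice $F=a(b^2+|\xi|^2)^{-n/2-H}$ gives the Mat\'ern field of smoothness $H$, whose covariance is exponential when $H=1/2$. The function $g$ can be any Lipschitz picture, and $X$ can be arbitrarily faint.
\end{example}

Throughout the paper we put
\[
q=\frac nH-1>0,\qquad\text{so that}\qquad (m^{-H})^q=m^{H-n}.
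\]
The \textbf{tangent field} $B$ is the centered Gaussian field with stationary increments, $B(0)=0$, and spectral density $A(\xi/|\xi|)|\xi|^{-n-2H}$. For $\lambda>0$, the field $B(x+\lambda\,\cdot)-B(x)$ has the law of $\lambda^HB$.

A \textbf{window} is a closed cube $W\supset Q$. Put $\alpha=H/2$, and let $[\varphi]$ be the $\alpha$-H\"older seminorm on $W$. Let $E$ be the completion of the smooth functions on $W$ in the norm $\|\varphi\|=|\varphi(0)|+[\varphi]$. The \textbf{zoom} of $f$ at resolution $m$, position $x$ and level $t$ is the element of $E$ given by
\[
f_{x,t}(y)=m^H\big(f(x+y/m)-t\big).
\]
For $\Phi:E\to[0,\infty)$ we define
\[
S_m(\Phi)(t)=m^{H-n}\sum_{x\in G_m}\Phi(f_{x,t}),\qquad \nu(\Phi)=\int_\R\E\,\Phi(u+B)\,du .
\]

The measure $\nu$ gives positive mass to every nonempty open subset of $C(W)$. Indeed, a signed measure $\omega$ that annihilates the support of $B$ satisfies $\int(e^{i\xi\cdot y}-1)\,d\omega(y)=0$ for all $\xi$, so it is a point mass at $0$. Hence the support of $B$ is $\{\varphi:\varphi(0)=0\}$.

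\begin{definition}\label{def:adm}
A functional $\Phi:E\to[0,\infty)$ is \textbf{admissible} if, for some $M\ge1$,
\begin{itemize}
\item[(A1)] $\Phi(\varphi)\le M(1+[\varphi])^M$;
\item[(A2)] $\Phi(\varphi)=0$ whenever $|\varphi(0)|>M(1+[\varphi])$;
\item[(A3)] $\Phi$ is continuous at $\nu$-almost every point.
\end{itemize}
\end{definition}

Condition (A2) holds if $\Phi(\varphi)$ vanishes unless $\varphi$ takes a value in some fixed bounded interval. To check (A3), note that $\nu\{h=a\}=0$ for each $a\in\R$ and each continuous $h$ with $h(\varphi+u)=h(\varphi)+u$. Point values, maxima and minima are of this kind. Since $[B]$ has Gaussian tails, admissible functionals have $\nu(\Phi)<\infty$.

We write $\unif$ for \textbf{almost sure convergence, uniform in $t\in\R$}. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Analysis on Level Sets}\label{sec:level}

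In this section we show that $S_m(\Phi)\unif\nu(\Phi)L$. For $n=1$, limits of this type at a fixed level and in probability go back to \cite{Jac,Jeg}. To treat all levels at once we condition on the low frequencies and apply Gaussian concentration to the \emph{square root} of $S_m$. Gaussian concentration was used for topological counts of smooth fields in \cite{NS09}.

Fix a window $W$. Put $s=n/2+H$ and $\theta=(n-H)/(4s)$, and write $f=Y+Z$ with
\[
Z(x)=\int_{|\xi|>m^{1-\theta}}e^{i\xi\cdot x}\sqrt{F(\xi)}\;\mathcal W(d\xi).
\]
The fields $Y$ and $Z$ depend on $m$. They are independent, and $Z$ is stationary. Let $\sigma^2$ be the variance of $Z(0)$. Then $\tau:=m^H\sigma$ is of order $m^{\theta H}$.

We use two standard Gaussian estimates; see \cite{Bog}.
\begin{itemize}
\item[(G1)] If $V$ is a centered Gaussian field on $W$ with $\E(V(y)-V(y'))^2\le a^2|y-y'|^{2H}$, then $\mathbb P([V]>a(C+u))\le e^{-cu^2}$ for $u\geq0$. The same holds for every H\"older exponent below $H$. In particular, such fields with $V(0)=0$ and bounded $a$ form a tight family in $E$.
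\item[(G2)] If a measurable function $\Gamma$ of a Gaussian field is $\lambda$-Lipschitz along the Cameron--Martin space, then $\operatorname{Var}\Gamma\le\lambda^2$ and $\mathbb P(|\Gamma-\E\Gamma|>u)\le2e^{-u^2/2\lambda^2}$.
\end{itemize}
The zooms of $X$ and $Z$ at level $0$ satisfy the hypothesis of (G1) with $a=C$. Those of $X-Z$ satisfy it with $a=Cm^{-\theta(1-H)}$, because $\int_{|\xi|\le\lambda}|\xi|^2F\le C\lambda^{2-2H}$ for $\lambda\ge1$. By the Borel--Cantelli lemma and the assumption on $g$, there is a deterministic sequence $\delta_m\to0$ such that, almost surely for all large $m$,
\begin{equation}\label{eq:good}
\max_{x\in G_m}[f_{x,t}]\le\log m,\qquad\max_{x\in G_m}[Y_{x,t}]\le\delta_m,\qquad\sup_Q|f|+\sup_Q|Y|\le m/2 .
\end{equation}
These seminorms do not depend on $t$.

\begin{lemma}\label{lem:conc}
Let $\Psi_m:E\to\R$ have Lipschitz constants bounded by a power of $\log m$. Almost surely, for all large $m$,
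\[
\sup_{|t|\le m}\Big|S_m(\Psi_m^2)(t)^{1/2}-\E\big[S_m(\Psi_m^2)(t)\mid Y\big]^{1/2}\Big|\le m^{-(n-H)/10}.
\]
\end{lemma}

\begin{proof}
A unit vector of the Cameron--Martin space of $Z$ has the form
\[
h(x)=\int_{|\xi|>m^{1-\theta}}e^{i\xi\cdot x}\sqrt{F(\xi)}\,\zeta(\xi)\,d\xi,\qquad\|\zeta\|_2=1 .
\]
Put $\tilde h(y)=m^Hh(y/m)$. For large $m$ we have $F(\xi)\le C|\xi|^{-2s}$ on the domain of integration. Hence the Sobolev norm of $\tilde h$ satisfies
\[
\|\tilde h\|_{H^s(\R^n)}^2\le C\int_{|\xi|>m^{1-\theta}}\Big(1+\frac{|\xi|^2}{m^2}\Big)^sm^{2s}F(\xi)|\zeta(\xi)|^2\,d\xi\le Cm^{2\theta s}.
\]
Let $\chi$ be a smooth compactly supported function equal to $1$ on $W$. We have $\sum_{z\in\mathbb Z^n}\|\chi(\cdot-z)\tilde h\|_{H^s}^2\le C\|\tilde h\|_{H^s}^2$; this is clear for integer orders and follows for $s$ by interpolation. Since $s>n/2+\alpha$, the Sobolev embedding gives
\[
\sum_{z\in\mathbb Z^n}\|\tilde h(z+\cdot)\|^2\le Cm^{2\theta s}.
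\]

Now $\Gamma(t)=S_m(\Psi_m^2)(t)^{1/2}$ is $m^{-(n-H)/2}$ times the Euclidean norm of the vector $(\Psi_m(f_{x,t}))_{x\in G_m}$. Adding $h$ to $Z$ adds $\tilde h(mx+\cdot)$ to $f_{x,t}$. For fixed $Y$, therefore, $\Gamma(t)$ is Lipschitz along the Cameron--Martin space with constant
\[
\lambda_m=C\operatorname{Lip}(\Psi_m)\,m^{-(n-H)/2+\theta s}=C\operatorname{Lip}(\Psi_m)\,m^{-(n-H)/4}.
\]
By (G2), its conditional mean and its conditional root mean square differ by at most $\lambda_m$. Moreover, it deviates from its conditional mean by more than $m^{-(n-H)/8}$ with probability at most $\exp(-m^c)$ for large $m$.

Take a union bound over $t\in m^{-n-2}\mathbb Z\cap[-m,m]$ and apply the Borel--Cantelli lemma. For large $m$, both $\Gamma(t)$ and its conditional root mean square are $m^2$-Lipschitz in $t$. The estimate thus extends from the grid to $[-m,m]$.
\end{proof}

Let $\rho_\sigma$ be the centered normal density of variance $\sigma^2$, and put $\Lambda_m(t)=\int_Q\rho_\sigma(Y(x)-t)\,dx$. Continuity of the local time of a fractional Brownian field is classical \cite{Pitt}. In our setting it follows from Lemma~\ref{lem:conc}.

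\begin{lemma}\label{lem:local}
Almost surely $f$ has a continuous, compactly supported histogram $L$, and $\Lambda_m\unif L$.
\end{lemma}

\begin{proof}
Choose an even Lipschitz function $h$, supported in $[-1,1]$, with $\int h^2=1$. Put
\[
L_\varepsilon(t)=\frac1\varepsilon\int_Qh\Big(\frac{f(x)-t}\varepsilon\Big)^2dx .
\]
Let $\varepsilon=am^{-H}$ with $a\in\{1,2^{-H}\}$. Then $L_\varepsilon=S_m(\Psi^2)$ for the Lipschitz functional $\Psi(\varphi)=a^{-1/2}\|h(\varphi/a)\|_{L^2(Q)}$, and $\E[L_\varepsilon\mid Y]$ is the convolution of $\Lambda_m$ with $\varepsilon^{-1}h(\cdot/\varepsilon)^2$.

Since $|\rho_\sigma'|\le C\sigma^{-1}\rho_\sigma*\rho_{\sqrt3\sigma}$, we have $\|\Lambda_m'\|_\infty\le C\sigma^{-1}\|\Lambda_m\|_\infty$. The convolution therefore differs from $\Lambda_m$ by at most $C\tau^{-1}\|\Lambda_m\|_\infty$. Use Lemma~\ref{lem:conc} for $|t|\le m$ and \eqref{eq:good} for $|t|>m$. We obtain, almost surely for large $m$ and both values of $a$,
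\begin{equation}\label{eq:cauchy}
\|L_{am^{-H}}-\Lambda_m\|_\infty\le m^{-c}(1+\|\Lambda_m\|_\infty).
\end{equation}
Taking $m=2^j$ and writing $L^{j}=L_{2^{-jH}}$ gives $\|L^{j+1}-L^j\|_\infty\le C2^{-cj}(1+\|L^j\|_\infty)$. Thus the norms $\|L^j\|_\infty$ are bounded, and $L^j$ converges uniformly to a continuous function $L$.

The measures $L_\varepsilon\,dt$ converge weakly to the distribution of the values of $f$, so $L$ is the histogram. It follows that $L_\varepsilon\unif L$ as $\varepsilon\to0$, and \eqref{eq:cauchy} gives $\Lambda_m\unif L$.
\end{proof}

We truncate functionals with the cutoff $\chi_m(\varphi)=\min\{1,(1+\log m-[\varphi])_+\}$.

\begin{lemma}\label{lem:mean}
If $\Phi$ is admissible and continuous, then $\E[S_m(\chi_m^2\Phi)\mid Y]\unif\nu(\Phi)L$.
\end{lemma}

\begin{proof}
Let $\tilde Z(y)=m^HZ(y/m)$, let $U=\tilde Z(0)$, and let $v(y)=\E(\tilde Z(y)-U)^2$. The variable $U$ has density $\rho_\tau$. By stationarity and Gaussian regression,
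\[
\tilde Z=U+Ub_m+V_m,\qquad b_m=-\frac{v}{2\tau^2},
\]
where $V_m$ is independent of $U$ and $V_m(0)=0$. Since $|v(y)-v(y')|\le C|y-y'|^H$, we have $\|b_m\|\le C\tau^{-2}$. By dominated convergence,
\[
v(y)=\int_{|\xi|>m^{-\theta}}|e^{i\xi\cdot y}-1|^2\,m^{n+2H}F(m\xi)\,d\xi\to\E B(y)^2 .
\]
Together with (G1), this shows that $V_m\to B$ in law in $E$ and that $[V_m]$ has uniform Gaussian tails.

Put $\Phi_m=\chi_m^2\Phi$. We claim that
\begin{equation}\label{eq:onecell}
\E\,\Phi_m(z+e+\tilde Z)=(\nu(\Phi)+o(1))\,\rho_\tau(z)+O(m^{-2}),
\end{equation}
uniformly over $z\in\R$ and over $e\in E$ with $e(0)=0$ and $[e]\le\delta_m$. The functional $\Phi_m$ is bounded by a power of $\log m$, and it vanishes unless $|\varphi(0)|\le C\log m$. If $|z|>\tau\log m$, the left side and $\rho_\tau(z)$ are therefore both $O(m^{-2})$. If $|z|\le\tau\log m$, the left side equals
\[
\int_{|u|\le C\log m}\rho_\tau(u-z)\;\E\,\Phi_m\big(u+V_m+e+(u-z)b_m\big)\,du .
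\]
Since $\tau$ grows like a power of $m$, we have $\rho_\tau(u-z)=(1+o(1))\rho_\tau(z)$ and $\|e+(u-z)b_m\|=o(1)$ uniformly in this range. For fixed $u$, the expectation tends to $\E\Phi(u+B)$ along any sequence of choices of $z$ and $e$. By (A1) and (A2) it is at most $Ce^{-cu^2}$. Dominated convergence proves \eqref{eq:onecell}.

When \eqref{eq:good} holds, we apply \eqref{eq:onecell} with $z=Y_{x,t}(0)$ and $e=Y_{x,t}-z$. The same two cases show that
\[
\rho_\tau(z)=(1+o(1))\int_Q\rho_\tau(Y_{x,t}(y))\,dy+O(m^{-2}).
\]
Sum over $x\in G_m$ and multiply by $m^{H-n}$. The result is $\E[S_m(\Phi_m)(t)\mid Y]=(\nu(\Phi)+o(1))\Lambda_m(t)+o(1)$, uniformly in $t$. Lemma~\ref{lem:local} completes the proof.
\end{proof}

\begin{theorem}\label{thm:zoom}
For every rough texture, every window and every admissible $\Phi$, we have $S_m(\Phi)\unif\nu(\Phi)L$.
\end{theorem}

\begin{proof}
With $M$ as in Definition~\ref{def:adm}, put
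\[
\Psi(\varphi)=M(1+[\varphi])^M\min\big\{1,\ \big(1+M(1+[\varphi])-|\varphi(0)|\big)_+\big\}.
\]
Then $\Phi\le\Psi^2$ and $\nu(\Psi^2)<\infty$. Let $G:E\to[0,1]$ be Lipschitz. Lemma~\ref{lem:conc} applies to $\chi_mG\Psi$, and Lemma~\ref{lem:mean} applies to $G^2\Psi^2$. By \eqref{eq:good}, for large $m$ the cutoff equals $1$ on every zoom of $f$, and the sums vanish for $|t|>m$. Hence $S_m(G^2\Psi^2)\unif\nu(G^2\Psi^2)L$.

Now let $G=\sqrt\Phi/\Psi$ where $\Psi>0$, and $G=0$ elsewhere. The functions
\[
G_j^-(\varphi)=\inf_{\varphi'}\big(G(\varphi')+j\|\varphi-\varphi'\|\big),\qquad G_j^+(\varphi)=\sup_{\varphi'}\big(G(\varphi')-j\|\varphi-\varphi'\|\big)
\]
are Lipschitz and satisfy $0\le G_j^-\le G\le G_j^+\le1$. They converge to $G$ at its points of continuity. By (A3) and dominated convergence, $\nu((G_j^\pm\Psi)^2)\to\nu(\Phi)$. Since $S_m$ is monotone in the functional and $L$ is bounded, the theorem follows.
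\end{proof}

\begin{remark}\label{rem:squeeze}
We will use the last step in the following form. Suppose that for every $\delta>0$ we have $U_m^-\le U_m\le U_m^+$, where $U_m^\pm\unif c^\pm L$ and $c^+-c^-\le\delta$. Then $U_m\unif c_*L$ for some constant $c_*$. Indeed, $L$ is bounded, nonnegative and not identically zero, so every lower constant is at most every upper constant.
\end{remark}

\section{Analysis on the Fundamental Box}\label{sec:box}

Persistent Betti numbers are not sums of local terms, so we have to cut the cube into cells. Only a fraction of about $m^{-H}$ of the cells meet a given level set. The error made in cutting must therefore be charged to those cells alone. We use adaptive dyadic partitions and the Mayer--Vietoris sequence, a combination used in \cite{BPP} to bound numbers of bars.

\subsection{Cutting into cells}
Let $\Omega$ be a closed box with sides parallel to the axes. A \textbf{tile} is an intersection of $\Omega$ with a closed dyadic cube that has nonempty interior. Its size is the side of that cube. Fix a finite partition of $\Omega$ into tiles. If $K$ is a union of some of them, let $K'$ be the union of the others. We call $K\cap K'$ the \textbf{interface} of $K$, and a tile that meets it an \textbf{interface tile}. We write $b(K)=\sum_i\dim H_i(K)$.

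\begin{lemma}\label{lem:tiles}
A union of $N$ closed faces of tiles has $b\le3^nN$. If $K$ has $N$ interface tiles, then $b(K)\le1+9^nN$.
\end{lemma}

\begin{proof}
Add the faces in order of nonincreasing tile size. Each new face meets every earlier one in one of its own faces, or not at all. Adding it therefore attaches at most $3^n$ open faces, and each of these changes $b$ by one.

The interface of $K$ is a union of at most $3^nN$ faces. The Mayer--Vietoris sequence gives $b(K)+b(K')\le b(\Omega)+b(K\cap K')$, which proves the second claim.
\end{proof}

Suppose next that $\Omega$ is partitioned into congruent dyadic cubes $J$, called \textbf{cells}, and that the tiles refine the cells. For unions of tiles $K_0\subset K_1$ we put
\begin{align*}
r(K_0,K_1)&=\rk\big(H_k(K_0)\to H_k(K_1)\big),\\
r_J(K_0,K_1)&=\rk\big(H_k(K_0\cap J,K_0\cap\partial J)\to H_k(K_1\cap J,K_1\cap\partial J)\big).
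\end{align*}
By excision, $r_J$ depends only on the tiles inside $J$.

\begin{lemma}\label{lem:cut}
Let $N_1$ be the number of cells that meet the interface of $K_0$ or of $K_1$. Let $N_2$ be the number of interface tiles, of $K_0$ or of $K_1$, that touch the boundary of their cell. Then
\[
\Big|r(K_0,K_1)-\sum_Jr_J(K_0,K_1)\Big|\le1+N_1+9^nN_2 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be $\Omega$ with the interiors of those $N_1$ cells removed, so that $b(\Gamma)=1+N_1$. Any other cell is contained in $K_i$ or is disjoint from it. Its relative homology in degree $k$ is zero, because $k<n$. Excision gives
\[
H_k(K_i,K_i\cap\Gamma)=\bigoplus_JH_k(K_i\cap J,K_i\cap\partial J),\qquad i=0,1,
\]
compatibly with the inclusion $K_0\subset K_1$.

The interface of $K_i$ meets $\Gamma$ only along boundaries of cells, in a union of at most $3^nN_2$ faces. By the Mayer--Vietoris sequence and Lemma~\ref{lem:tiles},
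\[
b(K_i\cap\Gamma)\le b(\Gamma)+b(K_i\cap K_i'\cap\Gamma)\le1+N_1+9^nN_2=:N .
\]
The exact sequence of the pair shows that $H_k(K_i)\to H_k(K_i,K_i\cap\Gamma)$ has kernel and cokernel of dimension at most $N$. Hence each of $r$ and $\sum_Jr_J$ exceeds the rank of $H_k(K_0)\to H_k(K_1,K_1\cap\Gamma)$ by a number between $0$ and $N$.
\end{proof}

The next lemma will show that our limiting constants are not zero.

\begin{lemma}\label{lem:positive}
For each $w\ge0$ there is an admissible $\Phi$ with $\nu(\Phi)>0$ such that
\[
m^{H-n}\beta(f';t,t+wm^{-H})\ge S_m(\Phi)(t)-Cm^{H-1}\qquad\text{for $f'=f$ and for $f'=f_m$.}
\]
\end{lemma}

\begin{proof}
Take $W=[0,4]^n$. Let $\Sigma=\partial([1,3]^{k+1})\times\{2\}^{n-k-1}$, which is a $k$-sphere, and let $O$ be its open $\frac13$-neighborhood in the maximum norm. Let $\Phi$ be $5^{-n}$ times the indicator of the conditions $\varphi<0$ on $\Sigma$ and $\varphi>w$ on $W\setminus O$. This functional is admissible, and $\nu(\Phi)>0$.

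Suppose that a zoom satisfies these conditions and that its block of $5^n$ pixels lies in $Q$. At both levels, the sublevel set then has an isolated piece within the block that carries a common nonzero $k$-dimensional class. For $f$, this piece contains a copy of $\Sigma$ and lies in a copy of $O$. For $f_m$, it is the union of the pixels indexed by the lattice points of $\Sigma$. Blocks whose positions are congruent modulo $5$ give independent classes. Only $O(m^{n-1})$ blocks leave $Q$.
\end{proof}

\subsection{The downcrossing theorem}

\begin{theorem}\label{thm:main}
Let $n\ge1$, $H\in(0,1)$ and $0\le k\le n-1$. There is a constant $c_k\in(0,\infty)$, depending only on $n$, $k$, $H$, $A$ and the coefficient field, such that every rough texture satisfies, almost surely,
\[
\lim_{\varepsilon\to0}\ \sup_{t\in\R}\big|\varepsilon^{q}\beta(f;t,t+\varepsilon)-c_kL(t)\big|=0 .
\]
\end{theorem}

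\begin{proof}
\emph{Step 1: local functionals.} Take $W=Q$. Fix $\delta\in(0,\frac12)$ and $w\in(0,1)$, and put $\eta=\delta w$. By avoiding countably many values of $w$, we may assume that $\mathbb P(\osc_IB=\eta)=0$ for every dyadic cube $I\subset Q$.

For $\varphi\in E$, let $\mathcal P(\varphi)$ be the partition of $Q$ into the maximal dyadic cubes on which $\osc\varphi\le\eta$. It has at most $C(1+[\varphi]/\eta)^{n/\alpha}$ tiles, and it does not change when a constant is added to $\varphi$. Let $K_0$ be the union of the tiles on which $\min\varphi\le0$, and let $K_1$ be the union of those on which $\min\varphi\le w$. Define
\begin{align*}
\Phi(\varphi)&=r_Q(K_0,K_1),\\
\Theta(\varphi)&=\one\{\min_Q|\varphi|\le2w\}+\#\{I\in\mathcal P(\varphi): I\cap\partial Q\ne\emptyset,\ \max_I|\varphi|\le2w\}.
\end{align*}
Both functionals are at most a constant times the number of tiles, by Lemma~\ref{lem:tiles}. Both vanish unless $\varphi$ takes a value in $[-2w,2w]$. Both are locally constant outside a $\nu$-null set. So they are admissible.

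\emph{Step 2: the error is small.} Let $\omega=\osc_QB$. At most $C2^{j(n-1)}$ dyadic cubes of side $2^{-j}$ touch $\partial Q$, and each of them is subdivided in $\mathcal P(B)$ with probability at most $\mathbb P(2^{-jH}\omega>\eta)$. The expected number of tiles that touch $\partial Q$ is therefore at most
\[
1+C\sum_{j\ge0}2^{j(n-1)}\,\mathbb P\big(2^j<(\omega/\eta)^{1/H}\big)\le C\eta^{-(n-1/2)/H}.
\]
A given tile is counted in $\Theta(u+B)$ for a set of $u$ of length at most $4w$. Hence
\[
\nu(\Theta)\le\E\omega+4w+Cw\,\eta^{-(n-1/2)/H},
\]
and so
\begin{equation}\label{eq:error}
e_w:=9^nw^q\nu(\Theta)\le Cw^q+C_\delta\,w^{1/(2H)} .
\end{equation}

\emph{Step 3: assembling the cells.} Put $\varepsilon_m=wm^{-H}$. Partition each cell $x+Q/m$ according to $\mathcal P(f_{x,t})$, and let $K_0\subset K_1$ now denote the unions over all cells. After dilation by $m$, this is the setting of Lemma~\ref{lem:cut}. We have
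\[
\{f\le t\}\subset K_0\subset\{f\le t+\delta\varepsilon_m\}\subset\{f\le t+\varepsilon_m\}\subset K_1\subset\{f\le t+(1+\delta)\varepsilon_m\},
\]
and therefore
\begin{equation}\label{eq:sandwich}
\beta(f;t,t+(1+\delta)\varepsilon_m)\le r(K_0,K_1)\le\beta(f;t+\delta\varepsilon_m,t+\varepsilon_m).
\end{equation}
At a point of either interface, the zoom takes a value in $[0,w+\eta]$. On an interface tile all its values thus lie in $[-2w,2w]$. Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:assembled}
\big|m^{H-n}r(K_0,K_1)-S_m(\Phi)(t)\big|\le m^{H-n}+9^nS_m(\Theta)(t).
\end{equation}

\emph{Step 4: the limit.} Put $a_w=w^q\nu(\Phi)$, and apply Theorem~\ref{thm:zoom} to \eqref{eq:sandwich} and \eqref{eq:assembled}. The function $L$ is uniformly continuous, $\beta(f;t,t+\varepsilon)$ is monotone in $\varepsilon$, and $\varepsilon_{m+1}/\varepsilon_m\to1$. We obtain, almost surely and uniformly in $t$ as $\varepsilon\to0$,
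\[
(1-\delta)^q(a_w-e_w)L(t)-o(1)\le\varepsilon^q\beta(f;t,t+\varepsilon)\le(1+\delta)^q(a_w+e_w)L(t)+o(1).
\]
Every lower constant is at most the upper constant for one fixed choice of $(\delta,w)$. Hence $a_w$ is bounded over all choices with $e_w\le1$. By \eqref{eq:error}, the two constants become arbitrarily close if we choose first $\delta$ and then $w$ small. Remark~\ref{rem:squeeze} gives the limit. The constant depends only on the law of $B$ and on the homology used, and it is positive by Lemma~\ref{lem:positive}.
\end{proof}

Theorem~\ref{thm:main} describes the whole corner of the fundamental box. At every level, the short bars there follow one fixed power law, and only their intensity $L(t)$ varies.

\begin{corollary}\label{cor:box}
Let $\psi$ be a bounded measurable function on $[0,\infty)^2$ that vanishes near the origin and is continuous almost everywhere. As $\varepsilon\to0$,
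\[
\varepsilon^q\sum_{(b,d)\in D(f)_t}\psi\Big(\frac{t-b}\varepsilon,\frac{d-t}\varepsilon\Big)\unif c_k\,q(q+1)\,L(t)\iint\frac{\psi(u,v)}{(u+v)^{q+2}}\,du\,dv .
\]
The same holds for $D(f_m)$ as $m\to\infty$ and $\varepsilon\to0$ subject to $\varepsilon\ge m^{-H}\log^2m$.
\end{corollary}

\begin{proof}
Both sides vanish outside $f(Q)$, so it suffices to consider sequences $\varepsilon_j\to0$ and $t_j\to t$. The left side is the integral of $\psi$ against a point measure. By \eqref{eq:FLPH} and Theorem~\ref{thm:main}, the mass of $[u,\infty)\times(v,\infty)$ tends to $c_kL(t)(u+v)^{-q}$ whenever $u,v\ge0$ and $u+v>0$. This is its mass under the density on the right. Inclusion--exclusion gives weak convergence outside any small square at the origin, which proves the first claim. The second follows in the same way, because \eqref{eq:good} gives $\|f_m-f\|_\infty\le Cm^{-H}\log m=o(\varepsilon)$.
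\end{proof}

\subsection{Digital images}
Most bars of $f_m$ have length of order $m^{-H}$, below the range of Corollary~\ref{cor:box}. We treat this scale separately.

\begin{lemma}\label{lem:digital}
For each $w\ge0$ there is $\gamma(w)\in(0,\infty)$ with $m^{H-n}\beta(f_m;t,t+wm^{-H})\unif\gamma(w)L(t)$.
\end{lemma}

\begin{proof}
Let $R$ be a power of two, and take $W=[-1,R]^n$. Give the pixel $z+Q$ of $J=[0,R]^n$ the value $\varphi(z)$. Let $\Phi_R(\varphi)=r_J(K_0,K_1)$, where $K_0$ and $K_1$ are the sublevel sets at $0$ and $w$. Say that $\varphi$ \emph{crosses} a set if it takes the value $0$ or $w$ there, and put
\[
\Theta_R(\varphi)=\one\{\varphi\text{ crosses }W\}+\#\{\text{pixels }z+Q\text{ of $J$ touching }\partial J:\ \varphi\text{ crosses }z+[-1,1]^n\}.
\]
Both functionals are admissible. For a cube $I$, the set of $u$ for which $u+B$ crosses $I$ has length at most $2\osc_IB$. Hence $\nu(\Theta_R)\le C(R^H+R^{n-1})$.

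There are $R^n$ translates of the grid of cells of $R^n$ pixels. For each translate, discard the $O(Rm^{n-1})$ pixels that lie in incomplete cells. Adding or removing one pixel changes a persistent Betti number by at most $2\cdot3^n$. Apply Lemma~\ref{lem:cut} to the remaining box, with the pixels as tiles. By the intermediate value theorem, $\varphi$ crosses $z+[-1,1]^n$ whenever $z+Q$ is an interface tile. Averaging over the translates gives
\[
\big|m^{H-n}\beta(f_m;t,t+wm^{-H})-R^{-n}S_m(\Phi_R)(t)\big|\le9^nR^{-n}S_m(\Theta_R)(t)+C_Rm^{H-1}.
\]
Since $R^{-n}\nu(\Theta_R)\to0$, Theorem~\ref{thm:zoom} and Remark~\ref{rem:squeeze} give the limit. It is positive by Lemma~\ref{lem:positive}.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $N_m(t,\varepsilon)$ be the number of bars in $D(f_m)_t$ of length greater than $\varepsilon$. Almost surely there is a finite random $C_*$ such that, for all $m$, $t$ and $\varepsilon>0$,
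\[
N_m(t,\varepsilon)\le C_*\min\{\varepsilon^{-q},m^{n-H}\}.
\]
\end{lemma}

\begin{proof}
The bound by $m^{n-H}$ follows from Lemma~\ref{lem:digital} with $w=0$. Lengths are at most $\osc_Qf$, and
\[
N_m(t,2\varepsilon)\le\beta(f_m;t-\varepsilon,t)+\beta(f_m;t,t+\varepsilon).
\]
It therefore suffices to prove $\beta(f_m;t,t+\varepsilon)\le C_*\varepsilon^{-q}$ for $m^{-H}\le\varepsilon\le1$.

Choose $\ell=2^i/m$ with $\ell\le\varepsilon^{1/H}<2\ell$. We use the dyadic grid generated by the pixels and start from the tiles of size $\ell$ in $Q$. Subdivide a tile as long as it contains both a pixel of value at most $t$ and a pixel of value above $t+\varepsilon$. Let $K$ be the union of the final tiles that contain a pixel of value at most $t$. Then $\{f_m\le t\}\subset K\subset\{f_m\le t+\varepsilon\}$, so $\beta(f_m;t,t+\varepsilon)\le b(K)$.

Put $m'=\lfloor1/\ell\rfloor$ and $W=[-1,3]^n$. Each initial tile lies, together with its neighbors, in a set $x+W/m'$ with $x\in G_{m'}$. We can choose these so that each $x$ is used a bounded number of times. Let $\varphi$ be the corresponding zoom at resolution $m'$ and level $t$. If the initial tile contains an interface tile, then $\varphi$ has a zero.

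A tile of size $\ell'$ is subdivided only if $(\sqrt n\,\ell'm')^\alpha[\varphi]>\varepsilon(m')^H\ge\frac12$. So an initial tile contains at most $C(1+[\varphi])^{n/\alpha}$ final tiles. By Lemma~\ref{lem:tiles},
\[
b(K)\le1+C(m')^{n-H}S_{m'}(\Theta)(t),\qquad\Theta(\varphi)=(1+[\varphi])^{n/\alpha}\,\one\{0\in\varphi(W)\}.
\]
The functional $\Theta$ is admissible, so $\sup_{m',t}S_{m'}(\Theta)(t)$ is almost surely finite by Theorem~\ref{thm:zoom}. Finally, $(m')^{n-H}\le C\varepsilon^{-q}$.
\end{proof}

\begin{theorem}\label{thm:digital}
There is a finite deterministic measure $\mu_k$ on $[0,\infty)^2$, not concentrated at the origin and depending on the same data as $c_k$, with the following property. If $\psi$ is continuous and $|\psi(u,v)|\le C(1+u+v)^p$ for some $p<q$, then
\[
m^{H-n}\sum_{(b,d)\in D(f_m)_t}\psi\big(m^H(t-b),\,m^H(d-t)\big)\unif L(t)\int\psi\,d\mu_k .
\]
\end{theorem}

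\begin{proof}
Write the left side as $\int\psi\,d\mu_{m,t}$. As before, it suffices to consider sequences $m\to\infty$ and $t_m\to t$. By Lemma~\ref{lem:digital}, almost surely, for all rational $u$ and $v$,
\[
\mu_{m,t_m}\big([u,\infty)\times(v,\infty)\big)\to\gamma(u_++v_+)L(t).
\]
By Lemma~\ref{lem:tail}, $\mu_{m,t}\{u+v>a\}\le C_*\min(1,a^{-q})$. The measures are therefore tight, and $\psi$ is uniformly integrable. The displayed limits determine the weak limit. It has the form $L(t)\mu_k$, where $\mu_k$ is determined by $\gamma$. Since $\gamma(1)>0$, the measure $\mu_k$ has mass away from the origin.
\end{proof}

\section{Explicit Limits for Lifespan-based Curves}\label{sec:curves}

We now apply these results to specific curves. Put
\[
a_p=\int(u+v)^p\,d\mu_k\in(0,\infty),\qquad0\le p<q .
\]
In Sections~\ref{sub:basic} and~\ref{sub:norm} we take $D=D(f_m)$ and assume $q>1$. \emph{This assumption always holds when $n\ge2$.} Table~\ref{tab:limits} collects the limits.

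\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{|c|c|c|}\hline
\textbf{Name}&\textbf{Rescaled curve}&\textbf{Uniform limit}\\\hline
Betti&$m^{H-n}\,\boldsymbol\beta$&$a_0L(t)$\\\hline
Life&$m^{2H-n}\,\mathbf l$&$a_1L(t)$\\\hline
Midlife&$m^{H-n}\,\mathbf{ml}$&$a_0\,tL(t)$\\\hline
Normalized life&$m^{H}\,\mathbf{sl}$&$(a_1/a_0)L(t)$\\\hline
Life entropy&$m^{H}\,\mathbf{le}/\log m$&$n(a_1/a_0)L(t)$\\\hline
$j$-th landscape of $f$&$j^{1/q}\lambda_j$&$\frac12(c_kL(t))^{1/q}$\\\hline
\end{tabular}
\medskip
\caption{Almost sure limits for a rough texture in dimension $n\ge2$. The first five rows are limits as $m\to\infty$, and the last is a limit as $j\to\infty$.}\label{tab:limits}
\end{table}

\subsection{Basic curves}\label{sub:basic}
Theorem~\ref{thm:digital} with $\psi=1$ and $\psi=u+v$ gives the first two rows. The third follows from $|\mathbf{ml}(t)-t\boldsymbol\beta(t)|\le\mathbf l(t)/2$.

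\subsection{Normalized and entropy-based curves}\label{sub:norm}
Integrating the first row over $f(Q)$ gives
\[
\Pers(D):=\sum_{(b,d)\in D}(d-b)=\int\boldsymbol\beta\sim a_0m^{n-H}.
\]
This yields the limit of the normalized lifespan curve $\mathbf{sl}=\mathbf l/\Pers(D)$. The life entropy curve is
\[
\mathbf{le}(t)=\sum_{(b,d)\in D_t}\frac{d-b}{\Pers(D)}\log\frac{\Pers(D)}{d-b}.
\]
With $d-b=m^{-H}(u+v)$, the logarithm equals $n\log m-\log(u+v)+O(1)$. Theorem~\ref{thm:digital} applies to $(u+v)|\log(u+v)|$, so the term $n\log m$ dominates. This proves the fifth row.

The normalized Betti curve and the Betti entropy curve of \cite{CL} are scalar multiples of $\boldsymbol\beta$. We have therefore proved the following.

\begin{corollary}\label{cor:collapse}
Let $f$ be a rough texture in dimension $n\ge2$, and let $0\le k\le n-1$. Take the Betti curve or the lifespan curve of $f_m$ in degree $k$, in its basic, normalized or entropy-based form. Divided by its integral, this curve converges almost surely and uniformly to the histogram of $f$.
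\end{corollary}

The limit involves neither the degree nor the choice of curve. It depends on the picture $g$ only through the histogram of $g+X$.

\subsection{The critical weight}
The collapse comes from the large number of short bars. The next theorem gives the weight needed to overcome them.

\begin{theorem}\label{thm:power}
Let $n\ge1$ and $p\ge0$, and put $P_m=P(D(f_m),(d-b)^p,\Sigma)$.
\begin{enumerate}
\item If $p<q$, then $m^{-H(q-p)}P_m\unif a_pL$.
\item If $p=q$, then $P_m/\log m\unif nq\,c_kL$.
\item If $p>q$, then almost surely $P_m\to P(D(f),(d-b)^p,\Sigma)$ in $L^1(\R)$ and at all but countably many $t$. The limit is bounded. For $k=0$ it is not a multiple of $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Theorem~\ref{thm:digital} with $\psi=(u+v)^p$.

For (2), write $P_m(t)=\int_0^\infty q\varepsilon^{q-1}N_m(t,\varepsilon)\,d\varepsilon$. Corollary~\ref{cor:box} with $\psi=\one\{u+v>1\}$ gives $\varepsilon^qN_m(t,\varepsilon)\to(q+1)c_kL(t)$, uniformly in $t$ and in the range $m^{-H}\log^2m\le\varepsilon\le1/\log m$. This range contributes $\big(Hq(q+1)c_kL(t)+o(1)\big)\log m$, and $H(q+1)=n$. By Lemma~\ref{lem:tail}, the remaining values of $\varepsilon\le\osc_Qf$ contribute $O(\log\log m)$.

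For (3), Lemma~\ref{lem:tail} shows that bars of length at most $\delta$ contribute $O(\delta^{p-q})$, uniformly in $m$ and $t$, and that the $P_m$ are uniformly bounded. Corollary~\ref{cor:box} gives the same bounds for $D(f)$. If $\delta$ is not the length of a bar of $f$, the finitely many longer bars converge by bottleneck stability. Hence $P_m(t)$ converges whenever $t$ is not a birth or death value of $f$, and bounded convergence gives the $L^1$ limit.

For $k=0$ the limit is at least $(\osc_Qf)^p$ on $(\min f,\max f)$. The continuous function $L$ vanishes at both ends of this interval, so the two are not proportional.
\end{proof}

For a planar Brownian texture, for example, $q=3$. The lifespan, its square and its cube all give the histogram.

\subsection{Limits of persistence landscapes}
The landscape $\lambda_j(t)$ of $f$ is the $j$-th largest value of $\min(t-b,d-t)$ over $D(f)_t$, and it is $0$ if there are fewer than $j$ bars.

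\begin{corollary}
For every rough texture, $j\,(2\lambda_j)^q\unif c_kL$ as $j\to\infty$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:box}, the number of bars with $\min(t-b,d-t)>h$ is $(2h)^{-q}(c_kL(t)+o(1))$, uniformly in $t$ as $h\to0$. Fix $\delta>0$ and define $h_\pm$ by $j(2h_\pm)^q=c_kL(t)\pm\delta$. For large $j$ the count is below $j$ at $h_+$. If $c_kL(t)>\delta$, it is above $j$ at $h_-$. Hence $|j(2\lambda_j(t))^q-c_kL(t)|\le\delta$ for all $t$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Recovering volume from a diagram}
Let $N_\varepsilon(t)$ be the number of bars of $D(f)$ with $b\le t$ and $d>t+\varepsilon$. By Theorem~\ref{thm:main},
\[
\frac{N_\varepsilon}{\int N_\varepsilon}\unif L,\qquad\frac{\log\int N_\varepsilon}{\log(1/\varepsilon)}\to\frac nH-1\quad\text{almost surely}.
\]
Thus one diagram, in any one degree, determines $n/H$ and the volume of every sublevel set. No knowledge of $g$ or $F$ is needed.

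\subsection{The number--area rule for islands}
An \textbf{island} at level $t$ is a connected component of $\{x\in Q:f(x)>t\}$. Let $I_a(t)$ be the number of islands of volume greater than $a$. This is the degree zero Betti curve of the superlevel sets once small components have been removed. Mandelbrot \cite{Man} argued by scaling that for a planar fractional Brownian relief $I_a$ should behave like $a^{-(2-H)/2}$, in agreement with Kor\v c\'ak's empirical rule. We know of no earlier proof of an exact asymptotic. Our argument separates small islands from wide ones, as Nazarov and Sodin \cite{NS16} do for smooth fields.

\begin{theorem}\label{thm:islands}
There is $\kappa\in(0,\infty)$, depending only on $n$, $H$ and $A$, such that every rough texture satisfies $a^{1-H/n}I_a\unif\kappa L$ as $a\to0$.
\end{theorem}

\begin{proof}
By monotonicity in $a$, we may take $a=m^{-n}$. Let $R\ge3$ and $W=[-3R,3R]^n$. Distances and diameters refer to the maximum norm.

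\emph{Step 1: small islands.} For $y\in Q$, let $V_y(\varphi)$ be the volume of the component of $\{\varphi>0\}$ that contains $y$. Set it to $0$ if $\varphi(y)\le0$, and to $\infty$ if the component meets $\partial W$. Define
\[
\Phi_R(\varphi)=\int_Q\frac{\one\{V_y(\varphi)>1\}}{V_y(\varphi)}\,dy .
\]
This is at most $1$, and it vanishes unless $\varphi$ has a zero.

We check (A3). The map $u\mapsto V_y(\varphi+u)$ is nondecreasing, and it is strictly increasing where it is positive and finite. For all but countably many $u$ it is therefore continuous and different from $1$. Since $V_y$ is monotone in $\varphi$, the integrand is then continuous at $\varphi+u$ in the uniform norm. By Fubini's theorem and dominated convergence, $\Phi_R$ is continuous at $\varphi+u$ for almost every $u$.

Thus $\Phi_R$ is admissible. It is at least $4^{-n}$ when $\varphi>0$ on $[-1,1]^n$ and $\varphi<0$ on $\partial[-2,2]^n$, so $\nu(\Phi_R)>0$.

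\emph{Step 2: wide islands.} Let $h_R(\varphi)$ be the supremum, over paths in $[-R,R]^n$ from $Q$ to $\partial[-R,R]^n$, of the minimum of $\varphi$ along the path. It is continuous and commutes with adding constants. Hence
\[
\Theta_R(\varphi)=\one\{h_R(\varphi)\ge0\text{ and $\varphi$ has a zero in }[-2,3]^n\}
\]
is admissible. We claim that $\nu(\Theta_R)\to0$ as $R\to\infty$.

The fields $2^{-jH}B(2^j\,\cdot)$ form a stationary Gaussian sequence. This sequence is mixing, because for fixed $x$ and $y$,
\[
\lambda^{-H}|\E B(x)B(\lambda y)|\le C\lambda^{-H}\int\frac{\min(1,|\xi|)\min(1,\lambda|\xi|)}{|\xi|^{n+2H}}\,d\xi\to0\qquad(\lambda\to\infty).
\]
The event that $B<-1$ on $\partial[-1,1]^n$ has positive probability. So almost surely $B<-2^{jH}$ on $\partial[-2^j,2^j]^n$ for infinitely many $j$, and $h_R(B)\to-\infty$. Having a zero in $[-2,3]^n$ is an event of finite $\nu$-measure, so the claim follows by dominated convergence.

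\emph{Step 3: counting.} Consider the islands of volume greater than $m^{-n}$. Apart from the $O(Rm^{n-1})$ windows that leave $Q$, the sum $\sum_x\Phi_R(f_{x,t})$ counts only such islands, each with weight at most $1$. In the full sum the weight is exactly $1$ if the island has diameter at most $2R/m$ and does not meet $\partial Q$. By volume, only $O(Rm^{n-1})$ islands of that diameter meet $\partial Q$.

Now take an island of diameter greater than $2R/m$. We may assume that the coast $Q\cap\{f=t\}$ is nonempty, since otherwise there is at most one island. The part of the island within distance $2/m$ of the coast has volume at least $m^{-n}$. Indeed, either this part is the whole island, or the island contains a point at distance exactly $1/m$ from the coast. In the second case it contains the intersection of $Q$ with the open ball of radius $1/m$ about that point.

Every pixel $x+Q/m$ that meets this part has $\Theta_R(f_{x,t})=1$. Islands are disjoint, so there are at most $\sum_x\Theta_R(f_{x,t})$ wide ones. Altogether,
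\[
-C_Rm^{H-1}\le m^{H-n}I_{m^{-n}}(t)-S_m(\Phi_R)(t)\le S_m(\Theta_R)(t)+C_Rm^{H-1}.
\]
Theorem~\ref{thm:zoom} and Remark~\ref{rem:squeeze} complete the proof.
\end{proof}

\subsection{Limitations and Considerations}
Our results concern one real-valued texture on a fixed domain, observed at increasing resolution. They give no rate of convergence, so they do not say how close a particular 8-bit image is to the limit. Roughness is needed: a smooth Morse function has only finitely many bars. The constants $c_k$, $a_p$ and $\kappa$ are defined as limits, and we have no general formula for them. For standard Brownian motion, L\'evy's theorem gives $c_0=1/2$.

Corollary~\ref{cor:collapse} is a statement about the shape of a curve. The height of the curve still carries the roughness $H$ and a constant that depends on $A$, and both can help to separate textures. A natural baseline for persistence curves on such data is therefore the histogram together with estimates of roughness and amplitude. To retain individual features at leading order, one can use a weight $(d-b)^p$ with $p>n/H-1$ or a landscape of fixed index.

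\section{Generalization and Conclusion}\label{sec:conclusion}

For a rough Gaussian texture, the corner of the fundamental box at level $t$ is asymptotically a fixed measure multiplied by the local time at $t$. This gives L\'evy's theorem in every dimension and degree, and it identifies the limits of the standard persistence curves. Several questions remain.

\begin{questions}$\;$
\begin{itemize}
\item[Q1] What is the second-order term in Theorem~\ref{thm:main}? Which information beyond the histogram does it contain?
\item[Q2] How does $c_k$ depend on $A$? Does it depend on the coefficient field?
\item[Q3] Does Theorem~\ref{thm:zoom} extend to non-Gaussian self-similar fields, or to fields whose Hurst index varies with position?
\item[Q4] What replaces the local time for logarithmically correlated textures, which correspond to $H=0$?
\end{itemize}
\end{questions}

\end{document}
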